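\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{thmprime}{Theorem~$1'$}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wstar}{w^{\star}}
\newcommand{\wproj}{w^{\circ}}
\newcommand{\bproj}{\beta^{\circ}}
\newcommand{\what}{\hat w}
\newcommand{\bhat}{\hat\beta}
\newcommand{\Sighat}{\hat\Sigma}
\newcommand{\Ghat}{\hat G}
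\newcommand{\Fv}{\mathbf{F}}

\begin{document}

\title{\bf Elementary Proofs for Graphon-Level Predictive Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network can be the union of several mechanisms, each of strength $\rho$. Papamichalis and Ruane showed that the best convex average of the mechanisms then has squared error of order $\rho^2$. The best affine combination has squared error of order $\rho^4$, unless the pairwise interaction is itself an affine combination. We derive every error bound in their superposition theorem from one counting identity, obtained by recording which mechanism is the first to link a pair. The constant in the remainder falls from exponential to cubic in the number of mechanisms. We also reprove their second theorem, on weights fitted to one graph. Its original proof rests on Lieb's concavity theorem. Ours uses one integral and Jensen's inequality instead, and it halves three constants in the risk bound. Neither theorem gains a hypothesis.
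\end{abstract}

\section{Introduction}
\label{sec:intro}

A union differs from a sum only by the mechanisms that link a pair after another one has already linked it. Suppose that $J$ mechanisms link a pair of nodes independently, with probabilities $w_1,\dots,w_J$ of order $\rho$. The pair is then linked with probability $\wstar=1-\prod_j(1-w_j)$. The main theorem of \citet{PR2025}, their Theorem~1, compares two ways of approximating $\wstar$. Convex averages of the $w_j$ leave a squared error of order $\rho^2$, and affine combinations leave one of order at most $\rho^4$. Their proof approximates the union twice. The leading affine error comes from the full inclusion--exclusion expansion, with a term-by-term bound on its tail, and the other bounds come from the Bonferroni inequalities. We replace both by the identity
\begin{equation}
\label{eq:first}
\sum_jw_j-\wstar=\sum_{j<k}w_jw_k\prod_{i<j}(1-w_i),
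\end{equation}
in which each side is the expected number of mechanisms that link the pair after the first. Both errors become exact expressions in one remainder. Every bound in Theorem~\ref{thm:super} is then read off by replacing that remainder with zero or with its limit.

The second theorem of that paper (Theorem~\ref{thm:one} below) concerns weights estimated from the dyads of one graph. It gives a variance identity, a finite-sample risk bound and two limit laws. The risk bound needs an exponential lower-tail estimate for the empirical Gram matrix. The original proof takes this from the master bound of \citet{Tropp2012}, and hence from the concavity theorem of \citet{Lieb1973}. But each dyad adds a matrix of rank one, and for such an update Duhamel's formula reduces to an identity between positive scalars. Jensen's inequality then gives the same estimate, with the same exponent. From probability theory we need only standard facts: the inequalities of Markov and Jensen, the classical central limit theorem, the continuity theorem for characteristic functions and Slutsky's lemma.

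The closest earlier work is \citet{PR2025}, to whom the three theorems below are due, apart from the sharper constants. They build on the predictive synthesis of \citet{McAlinnWest2019} and the network mixing of \citet{LiLe2024}. We know of no other proof of these theorems. The case $J=2$ of \eqref{eq:first} appears in their paper and in \citet{PR2026}. Splitting a union according to its first event is a classical device, and \eqref{eq:first} is an exact form of the Bonferroni inequalities for independent events; see \citet{GalambosSimonelli1996} for that subject. We keep several steps of the original proofs that were already short: the use of the Lipschitz property of distances, the Cauchy--Schwarz bound on the simplex, the splitting of the risk on a Gram event, and the conditioning on positions when the truth is in the span. The decomposition of the score is that of \citet{Hoeffding1948}. The average over matchings, which the original proof also uses, is that of \citet{Hoeffding1963}.

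Lieb's theorem can be avoided in two other ways. \citet{AhlswedeWinter2002} use the Golden--Thompson inequality, whose usual proofs combine a trace inequality for matrix powers with a product formula \citep{ForresterThompson2014}. \citet{Mackey2014}, following \citet{Chatterjee2007}, use exchangeable pairs and a mean value trace inequality. We borrow their plan of deriving a differential inequality for the expected trace exponential. Duhamel's formula and the logarithmic mean appear in this context in \citet{Paulin2013}. Our rank-one inequality, Lemma~\ref{lem:rankone}, also follows from the much deeper theorem of \citet{Stahl2013}, which \citet{Tropp2025} applies to least eigenvalues. We claim no novelty for its statement. What we add is a direct proof, and the observation that the lemma suffices without any of these tools.

Section~\ref{sec:setup} fixes notation, Section~\ref{sec:theory} states the theorems and compares them with the originals, and Section~\ref{sec:discussion} assesses the simplification. The supplement contains all proofs.

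\section{Synthesis of graphons}
\label{sec:setup}

\paragraph{Agents, span and hull.}
We follow the notation of \citet{PR2025}. The agents $w_1,\dots,w_J$ are graphons, that is, symmetric measurable maps from $[0,1]^2$ to $[0,1]$. Norms and distances are those of $L_2([0,1]^2)$ for functions and Euclidean for vectors. Put
\[
\Fv=(1,w_1,\dots,w_J)^{\top},\qquad d=J+1,\qquad G=\int\Fv\Fv^{\top}.
\]
The span is $\calH=\{\beta^{\top}\Fv:\beta\in\R^d\}$, and the hull $\calC\subset\calH$ is the set of convex combinations of the agents. One assumption is in force throughout.

\begin{assumption}[Nonsingular Gram matrix]
\label{ass:gram}
The least eigenvalue $\lambda$ of $G$ is positive; that is, no nontrivial linear combination of $1,w_1,\dots,w_J$ vanishes almost everywhere.
\end{assumption}

The leverage $L$ is the essential supremum of $\Fv^{\top}G^{-1}\Fv$.

\paragraph{Truth and residual moments.}
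The truth $\wstar$ is an arbitrary graphon. Let $\wproj=(\bproj)^{\top}\Fv$ be its orthogonal projection on $\calH$, and let $\delta=\wstar-\wproj$, so that $\int\delta\,\Fv=0$. Define
\[
M=\int\{\wstar(1-\wstar)+\delta^2\}\,\Fv\Fv^{\top},\qquad
g(u)=\int_0^1\delta(u,v)\Fv(u,v)\,dv,\qquad
\Sigma_g=\int_0^1gg^{\top},
\]
together with $c(\wstar)=\tr(G^{-1}M)$ and $\kappa_1(\wstar)=\tr(G^{-1}\Sigma_g)$.

\paragraph{One graph and its posterior.}
Each of $n\ge2$ nodes receives an independent uniform position $U_i\in[0,1]$. Given $U=(U_1,\dots,U_n)$, the $N=\binom n2$ edge indicators $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\wstar(U_i,U_j)$. Write $\Fv_{ij}=\Fv(U_i,U_j)$ and $\Ghat=N^{-1}\sum_{i<j}\Fv_{ij}\Fv_{ij}^{\top}$. Fix $\nu,\tau>0$ and put $\kappa=\nu/(N\tau^2)$. A Gaussian working likelihood with means $\beta^{\top}\Fv_{ij}$ and variance $\nu$, under the prior $N(0,\tau^2I)$, gives a Gaussian posterior with mean and covariance
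\begin{equation}
\label{eq:posterior}
\bhat=(\Ghat+\kappa I)^{-1}\frac1N\sum_{i<j}\Fv_{ij}A_{ij},\qquad
\Sighat=\frac{\nu}{N}(\Ghat+\kappa I)^{-1}.
\end{equation}
Let $\what=\bhat^{\top}\Fv$, and let $\what^{+}$ be $\what$ clipped to $[0,1]$.

\section{Theory}
\label{sec:theory}

The first two statements concern approximation and the third concerns estimation. The proofs for the two topics can be read independently.

\subsection{Superposition: one remainder gives both floors}

In the superposition model,
\[
\wstar=1-\prod_{j=1}^J(1-w_j),\qquad w_j=\rho\tilde w_j,\qquad 0<\rho\le1,
\]
where the templates $\tilde w_j$ are fixed graphons. The span $\calH$ does not depend on $\rho$. The hull is $\calC=\rho\,\tilde{\calC}$, where $\tilde{\calC}$ is the convex hull of the templates. Put
\begin{gather*}
e_1=\sum_j\tilde w_j,\qquad e_2=\sum_{j<k}\tilde w_j\tilde w_k,\qquad D=\dist(e_1,\tilde{\calC}),\\
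a=\sum_{j<k}\min(\norm{\tilde w_j},\norm{\tilde w_k}),\qquad b=\min_j\norm{\tilde w_j}.
\end{gather*}
Assumption~\ref{ass:gram} gives $b>0$. The floor of a class of functions is its squared distance from $\wstar$.

\begin{theorem}[Superposition]
\label{thm:super}
Under Assumption~\ref{ass:gram} the following hold.
\begin{enumerate}
\item[(i)] Let $\wstar$ be any graphon. However $\what_{\calC}\in\calC$ and $\what_{\mathrm{sel}}\in\{w_1,\dots,w_J\}$ are chosen from the data,
\begin{gather*}
\norm{\what_{\calC}-\wstar}\ge\dist(\wstar,\calC)\ge\norm{\wstar-\wproj},\\
\norm{\what_{\mathrm{sel}}-\wstar}\ge\min_j\norm{w_j-\wstar}\ge\dist(\wstar,\calC).
\end{gather*}
The floors of $\calC$ and $\calH$ are equal exactly when $\wproj\in\calC$.

\item[(ii)] In the superposition model,
\begin{gather}
\big|\,\norm{\wstar-\wproj}-\rho^2\dist(e_2,\calH)\,\big|\le\binom J3\rho^3,\qquad
\norm{\wstar-\wproj}\le\rho^2a,\label{eq:span}\\
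\big|\dist(\wstar,\calC)-\rho D\,\big|\le\rho^2a,\qquad
\frac{J-1}{\sqrt J}\,b\le D\le\sum_{j\ge2}\norm{\tilde w_j}.\label{eq:hull}
\end{gather}

\item[(iii)] In the same model let $J\ge2$. If $e_2\notin\calH$, the floor of $\calH$ is $\rho^4\dist^2(e_2,\calH)\{1+O(\rho)\}$ and so has exact order $\rho^4$. When $J=2$ it equals $\rho^4\dist^2(\tilde w_1\tilde w_2,\calH)$ for all $\rho$. The floor of $\calC$ has exact order $\rho^2$, and it is at least $\rho^2(J-1)^2b^2/(4J)$ whenever $\rho\le(J-1)b/(2\sqrt J\,a)$.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \citet{PR2025}. Their version of \eqref{eq:span} has the constant
\[
c_J=2^J-1-J-\binom J2=\sum_{l\ge3}\binom Jl
\]
in place of $\binom J3$; at $J=20$ these are $1{,}048{,}365$ and $1{,}140$. Their hull bound,
\[
\rho\Big[\tfrac{J-1}{\sqrt J}\,b-\rho a\Big]_{+}\le\dist(\wstar,\calC)\le\rho\Big[\sum_{j\ge2}\norm{\tilde w_j}+\rho a\Big],
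\]
is the combination of the two halves of \eqref{eq:hull}, which also identify $D^2$ as the leading constant of the hull floor. For $J=1$ both floors vanish.

The same remainder handles the other constraint sets they consider, without an expansion of the normal equations.

\begin{thmprime}[Intercepts and signs]
In the superposition model with $J\ge2$, the following hold as $\rho\to0$.
\begin{enumerate}
\item[(i)] The hull with a free intercept, $\calC+\R$, has a floor of exact order $\rho^2$, as does $\calC$.
\item[(ii)] Let $\calV$ be $\calH$ or $\mathrm{span}(w_1,\dots,w_J)$, and let $\calV_+$ consist of the elements of $\calV$ with nonnegative coefficients on the agents. In the projection of $\wstar$ on $\calV$, each agent has coefficient $1+O(\rho)$. Hence $\calV_+$ and $\calV$ have the same floor for all $\rho$ below a positive threshold that depends only on the templates. If $e_2\notin\calV$, that floor is $\rho^4\dist^2(e_2,\calV)\{1+O(\rho)\}$.
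\end{enumerate}
\end{thmprime}

\subsection{One graph: each dyad is a rank-one update}

The truth is again arbitrary. The score is
\[
S=\frac1N\sum_{i<j}X_{ij},\qquad X_{ij}=\Fv_{ij}\{A_{ij}-\wproj(U_i,U_j)\}.
\]
For $\ell\in\R^d\setminus\{0\}$ and $0<\alpha<1$, the credible interval for $\ell^{\top}\beta$ is $\ell^{\top}\bhat\pm z(\ell^{\top}\Sighat\ell)^{1/2}$. Here $z=\Phi^{-1}(1-\alpha/2)$ and $\Phi$ is the standard normal distribution function. The coverage of the interval is the probability that it contains $\ell^{\top}\bproj$.

\begin{theorem}[One graph]
\label{thm:one}
Under Assumption~\ref{ass:gram} the following hold for any graphon $\wstar$.
\begin{enumerate}
\item[(i)] For all $n\ge2$,
\[
\E[S^{\top}G^{-1}S]=\frac{c(\wstar)}N+\frac{4(n-2)}{n(n-1)}\,\kappa_1(\wstar).
\]
\item[(ii)] For all $n\ge2$,
\begin{multline*}
\E\norm{\what^{+}-\wstar}^2\le\norm{\wstar-\wproj}^2+\frac{4c(\wstar)}N+\frac{16(n-2)}{n(n-1)}\,\kappa_1(\wstar)\\
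+\frac{4\kappa^2\norm{\bproj}^2}{\lambda}+d\exp\Big(-\frac{\lfloor n/2\rfloor}{7L}\Big).
\end{multline*}
\item[(iii)] As $n\to\infty$, $N\Sighat\to\nu G^{-1}$ in probability and
\[
\sqrt n\,(\bhat-\bproj)\Rightarrow N(0,4G^{-1}\Sigma_gG^{-1}).
\]
The coverage tends to zero whenever $\ell^{\top}G^{-1}\Sigma_gG^{-1}\ell>0$. If $\wstar\in\calH$, then $\sqrt N(\bhat-\bproj)\Rightarrow N(0,G^{-1}MG^{-1})$, and the coverage tends to
\begin{equation}
\label{eq:coverage}
2\Phi\bigg(z\Big\{\frac{\nu\,\ell^{\top}G^{-1}\ell}{\ell^{\top}G^{-1}MG^{-1}\ell}\Big\}^{1/2}\bigg)-1,
\end{equation}
read as one if the denominator is zero.
\end{enumerate}
\end{theorem}

This contains Theorem~2 of \citet{PR2025}, whose part (ii) has $8$, $32$ and $8$ in place of $4$, $16$ and $4$. The factor two is saved because the score is centered, so its cross term with the ridge bias has mean zero.

The exponential term is where the proofs differ most. Lemma~\ref{lem:rankone} shows that adding $ff^{\top}$ to a symmetric matrix $B$ multiplies the quadratic form $f^{\top}e^{-\theta B}f$ by at least $e^{-\theta\norm f^2}$, the factor one would get if the two matrices commuted. We may therefore delete a dyad from the exponent at a known cost. Within a matching the deleted dyad is independent of the rest and averages out, which leaves a scalar differential inequality.

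\section{Discussion}
\label{sec:discussion}

The two simplifications are of different kinds. The original proof of the superposition theorem was already elementary. Here its two approximations become one identity, and no interaction of order above three ever appears, which is why the exponential constant disappears. For the one-graph theorem a deep input is removed. The only matrix analysis left is the spectral theorem, the monotonicity of eigenvalues and the product rule. In addition, one orthogonal decomposition yields both the variance identity and the $\sqrt n$ limit law, which originally had separate moment computations.

Two limitations should be noted. The proof of Lemma~\ref{lem:rankone} uses rank one in an essential way, so it does not replace the general matrix Chernoff inequality. Also, the theorems keep their original scope: the agents are known, and the limit laws are for a fixed graphon. We have not revisited the other results of \citet{PR2025}, such as those on sparse graphs, fitted agents and minimax rates, or their experiments.

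\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\Large\bf Supplement to ``Elementary Proofs for\\[3pt] Graphon-Level Predictive Synthesis''}
\end{center}

\section{Proofs}

The two lemmas are used only for Theorem~\ref{thm:one}(ii). The proofs of Theorems~\ref{thm:super} and~$1'$ need neither.

\begin{lemma}[Rank-one update]
\label{lem:rankone}
For a real symmetric $d\times d$ matrix $B$, a vector $f\in\R^d$ and $\theta\ge0$,
\[
f^{\top}e^{-\theta(B+ff^{\top})}f\;\ge\;e^{-\theta\norm f^2}\,f^{\top}e^{-\theta B}f .
\]
\end{lemma}

\begin{proof}
We may assume $f\ne0$ and $\theta>0$, and then $\theta=1$ by passing to $\theta B$ and $\sqrt\theta f$. Put $u=f/\norm f$, $B'=B+ff^{\top}$, $x=u^{\top}e^{-B}u$ and $y=u^{\top}e^{-B'}u$. The derivative in $s$ of $e^{-sB}e^{-(1-s)B'}$ is $e^{-sB}ff^{\top}e^{-(1-s)B'}$, so
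\[
x-y=\norm f^2\int_0^1\big(u^{\top}e^{-sB}u\big)\big(u^{\top}e^{-(1-s)B'}u\big)\,ds>0 .
\]
In an orthonormal eigenbasis of $B$, with eigenvalues $\mu_i$, the first factor is $\sum_iu_i^2(e^{-\mu_i})^s$. By concavity of $t\mapsto t^s$ it is at most $x^s$. Likewise the second factor is at most $y^{1-s}$. Therefore
\[
x-y\le\norm f^2\int_0^1x^sy^{1-s}\,ds=\norm f^2\,\frac{x-y}{\log(x/y)},
\]
that is, $\log(x/y)\le\norm f^2$.
\end{proof}

\begin{lemma}[Lower tail of the Gram matrix]
\label{lem:gram}
Let $R=G^{-1/2}\Ghat G^{-1/2}$ and $m=\lfloor n/2\rfloor$. Then $\Prob\{\lambda_{\min}(R)<1/2\}\le d\,e^{-m/(7L)}$.
\end{lemma}

\begin{proof}
Choose a uniformly random list of $m$ pairwise disjoint dyads, independently of the graph, and let $f_1,\dots,f_m$ be their vectors $G^{-1/2}\Fv_{ij}$. These are independent, with $\E f_tf_t^{\top}=I$ and $\norm{f_t}^2\le L$ almost surely. Put
\[
T=\sum_tf_tf_t^{\top},\qquad T_t=T-f_tf_t^{\top},\qquad \varphi(\theta)=\E\tr e^{-\theta T}.
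\]
Since $T$ is bounded we may differentiate under the expectation. For $\theta\ge0$,
\begin{align*}
-\varphi'(\theta)=\sum_t\E\,f_t^{\top}e^{-\theta T}f_t
&\ge e^{-\theta L}\sum_t\E\,f_t^{\top}e^{-\theta T_t}f_t\\
&=e^{-\theta L}\sum_t\E\tr e^{-\theta T_t}\;\ge\;me^{-\theta L}\varphi(\theta).
\end{align*}
The last three steps use Lemma~\ref{lem:rankone}, the independence of $f_t$ and $T_t$, and the fact that the ordered eigenvalues of $T_t$ are at most those of $T$. Integrate $\varphi'/\varphi$ from zero, where $\varphi=d$, to $\theta=(\log2)/L$. This gives $\varphi(\theta)\le d\,e^{-m/(2L)}$.

Each dyad in the list is uniform, so $\E[T\mid U]=mR$. The function $B\mapsto e^{-\theta\lambda_{\min}(B)}=\max_{\norm u=1}e^{-\theta u^{\top}Bu}$ is convex and is at most $\tr e^{-\theta B}$. The inequalities of Markov and Jensen now give
\[
\Prob\{\lambda_{\min}(R)<\tfrac12\}\le e^{\theta m/2}\,\E e^{-\theta\lambda_{\min}(mR)}\le e^{\theta m/2}\varphi(\theta)\le d\exp\Big\{-\frac{(1-\log2)\,m}{2L}\Big\},
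\]
and $(1-\log2)/2>1/7$.
\end{proof}

\subsection*{Proof of Theorem 1}

(i) The inequalities express the inclusions $\{w_1,\dots,w_J\}\subset\calC\subset\calH$. By Pythagoras, $\dist^2(\wstar,\calC)=\norm{\wstar-\wproj}^2+\dist^2(\wproj,\calC)$. As $\calC$ is closed, the last term vanishes exactly when $\wproj\in\calC$.

(ii) Fix a pair of positions and let the mechanisms fire independently, mechanism $j$ with probability $w_j$. The number that fire, minus one if any does, counts the pairs $j<k$ in which $j$ is the lowest index that fires and $k$ also fires. Taking expectations gives \eqref{eq:first}, that is,
\begin{equation}
\label{eq:q}
\wstar=\rho e_1-\rho^2q,\qquad q=\sum_{j<k}p_j\tilde w_j\tilde w_k,\qquad p_j=\prod_{i<j}(1-w_i).
\end{equation}
The $(j,k)$ term of $q$ lies between $0$ and $\min(\tilde w_j,\tilde w_k)$. The union bound gives $0\le1-p_j\le(j-1)\rho$, and $\sum_{j<k}(j-1)$ counts the triples $i<j<k$. Hence
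\begin{equation}
\label{eq:qbounds}
\norm q\le a,\qquad \norm{q-e_2}\le\binom J3\rho .
\end{equation}
Because $e_1\in\calH$ and $\calC=\rho\,\tilde{\calC}$, \eqref{eq:q} gives the exact formulas
\[
\norm{\wstar-\wproj}=\rho^2\dist(q,\calH),\qquad
\dist(\wstar,\calC)=\rho\dist(e_1-\rho q,\tilde{\calC}).
\]
The distance to a set is $1$-Lipschitz. By \eqref{eq:qbounds}, replacing $q$ with $e_2$ or with $0$ in the first formula proves \eqref{eq:span}, and replacing $q$ with $0$ in the second proves the first half of \eqref{eq:hull}.

Finally, $D$ is the minimum of $\norm{\sum_j(1-\pi_j)\tilde w_j}$ over probability vectors $\pi$. The choice $\pi=(1,0,\dots,0)$ gives the upper bound on $D$. For the lower bound, drop the nonnegative cross terms and apply Cauchy--Schwarz to $\sum_j(1-\pi_j)=J-1$:
\[
\Big\|\sum_j(1-\pi_j)\tilde w_j\Big\|^2\ge b^2\sum_j(1-\pi_j)^2\ge\frac{(J-1)^2b^2}{J}.
\]

(iii) For the span, square the expansion in \eqref{eq:span}; its error term is zero when $J=2$. For the hull, \eqref{eq:hull} gives $\dist(\wstar,\calC)=\rho D+O(\rho^2)$ with $D>0$. In the stated range of $\rho$ it also gives $\dist(\wstar,\calC)\ge\rho(D-\rho a)\ge\rho(J-1)b/(2\sqrt J)$. \qed

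\subsection*{Proof of Theorem $1'$}

(i) By \eqref{eq:q} and \eqref{eq:qbounds}, $\dist(\wstar,\calC+\R)$ is within $\rho^2a$ of $\rho\dist(e_1,\tilde{\calC}+\R)$. The set $\tilde{\calC}+\R$ is closed. It does not contain $e_1$, whose coefficients on the templates are unique by Assumption~\ref{ass:gram} and sum to $J\neq1$. So $\dist(e_1,\tilde{\calC}+\R)>0$. The claim for $\calC$ is in Theorem~\ref{thm:super}(iii).

(ii) The projection $\Pi$ on $\calV$ does not depend on $\rho$, and $\Pi\wstar=\sum_jw_j-\rho^2\Pi q$. The coefficient of $\tilde w_j$ in $\Pi q$ is a fixed bounded linear functional of $q$, and $\norm q\le a$. The coefficient of $w_j=\rho\tilde w_j$ in $\Pi\wstar$ is therefore $1+O(\rho)$, with a constant that depends only on the templates. Thus $\Pi\wstar\in\calV_+$ for small $\rho$, and the two floors agree. By \eqref{eq:qbounds}, $\dist(\wstar,\calV)=\rho^2\dist(q,\calV)=\rho^2\dist(e_2,\calV)+O(\rho^3)$. \qed

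\subsection*{Proof of Theorem 2}

(i) The definitions give $\E X_{ij}=0$, $\Var X_{ij}=M$ and $\E[X_{ij}\mid U_i]=g(U_i)$, and symmetrically for $U_j$. So $r_{ij}=X_{ij}-g(U_i)-g(U_j)$ has mean zero given any single position. The vectors $r$ of two distinct dyads are independent given the position of their common node, and independent outright if there is none. The $r_{ij}$ are thus uncorrelated with one another and with every $g(U_l)$. In particular $\Var r_{ij}=M-2\Sigma_g$, and
\begin{equation}
\label{eq:hoeffding}
S=\frac2n\sum_ig(U_i)+\frac1N\sum_{i<j}r_{ij},\qquad
\Var S=\frac{4\Sigma_g}{n}+\frac{M-2\Sigma_g}{N}.
\end{equation}
Take the trace against $G^{-1}$ and use $4/n-2/N=4(n-2)/\{n(n-1)\}$.

(ii) Put $\zeta=S-\kappa\bproj$. Since $N^{-1}\sum_{i<j}\Fv_{ij}A_{ij}=\Ghat\bproj+S$, \eqref{eq:posterior} gives
\begin{equation}
\label{eq:error}
\bhat-\bproj=(\Ghat+\kappa I)^{-1}\zeta .
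\end{equation}
On the event $\lambda_{\min}(R)\ge1/2$,
\[
\norm{\what-\wproj}^2=\norm{G^{1/2}(\bhat-\bproj)}^2=\norm{(R+\kappa G^{-1})^{-1}G^{-1/2}\zeta}^2\le4\,\zeta^{\top}G^{-1}\zeta .
\]
Clipping cannot increase the error, so on this event Pythagoras gives $\norm{\what^{+}-\wstar}^2\le\norm{\wstar-\wproj}^2+4\zeta^{\top}G^{-1}\zeta$. Off the event the squared error is at most one. Because $\E S=0$,
\[
\E[\zeta^{\top}G^{-1}\zeta]\le\E[S^{\top}G^{-1}S]+\kappa^2\norm{\bproj}^2/\lambda .
\]
Part (i) and Lemma~\ref{lem:gram} now give the bound.

(iii) The average over dyads of a bounded function of $(U_i,U_j)$ has variance $O(1/n)$, since only $O(n^3)$ pairs of dyads meet. Such an average therefore converges in probability to its mean. In particular $\Ghat\to G$ and $N\Sighat\to\nu G^{-1}$. As $\sqrt N\kappa\to0$, \eqref{eq:error} and Slutsky's lemma reduce both limit laws to limit laws for $S$.

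The second term of $S$ in \eqref{eq:hoeffding} is centered with variance $O(n^{-2})$. The central limit theorem for the independent, identically distributed vectors $g(U_i)$ therefore gives $\sqrt n\,S\Rightarrow N(0,4\Sigma_g)$.

Suppose now that $\wstar\in\calH$. Given $U$, the $X_{ij}$ are independent, centered and bounded by $\sqrt d$. Their average conditional covariance $M_n=N^{-1}\sum_{i<j}\Var(X_{ij}\mid U)$ is a dyad average with mean $M$, so $M_n\to M$ in probability. For fixed $t\in\R^d$, with error terms uniform in $U$,
\[
\E\big[e^{\mathrm i\sqrt N\,t^{\top}S}\mid U\big]
=\prod_{i<j}\Big\{1-\frac{t^{\top}\Var(X_{ij}\mid U)\,t}{2N}+O(N^{-3/2})\Big\}
=e^{-t^{\top}M_nt/2}+O(N^{-1/2}).
\]
Taking expectations and using bounded convergence gives $\sqrt N\,S\Rightarrow N(0,M)$.

It remains to compute the coverage. The half-width $h_n=z(\ell^{\top}\Sighat\ell)^{1/2}$ satisfies $\sqrt N\,h_n\to z(\nu\,\ell^{\top}G^{-1}\ell)^{1/2}>0$ in probability, and the interval covers when $|\ell^{\top}(\bhat-\bproj)|\le h_n$. If $\ell^{\top}G^{-1}\Sigma_gG^{-1}\ell>0$, multiply this inequality by $\sqrt n$. The right side tends to zero and the left side has a limit law with no atom at zero, so the coverage tends to zero. If $\wstar\in\calH$, multiply it by $\sqrt N$ instead; Slutsky's lemma gives \eqref{eq:coverage}. \qed

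\end{document}
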